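# Learning Horn Programs from Their Closures: An End-to-End Convergence Theorem for Deep Rule Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce DeepGamma, a differentiable forward-chaining operator with untied residual layers, and prove that projected gradient descent trains it end to end. The target is any definite Horn program on $M$ atoms, recursive or not, whose rules belong to a known dictionary of fewer than $N$ candidates. For body size at most $k$, one can take $N\le M^{k+1}$. Each example is a fact set, drawn from an arbitrary distribution, together with its full closure. The objective is weight decay plus a class-weighted cross-entropy on the last layer. The class weight is large, but its logarithm is polynomial.

First, with polynomially many layers, every approximate stationary point below a prescribed objective value computes the entire closure with probability at least $1-\varepsilon$. Second, gradient descent reaches such a point from anywhere in that sublevel set, and from zero it needs $\mathrm{poly}(M,N,1/\varepsilon)$ time and samples. Third, after a logarithmic damping of the loss, the guarantee extends to minibatches with an inverse-polynomial fraction of corrupted examples. Fourth, standard lower bounds show that linear separation with fixed features needs exponential dimension on this class, and that statistical query methods need $M^{\Omega(k)}$ resources for fixed $k$. The proof rests on a conservation law across layers.

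## 1 INTRODUCTION

Differentiable logic programming replaces forward chaining by a smooth iteration so that rules can be learned by backpropagation. What such iterations can represent is much better understood than what they can learn. Mejri (2026) gives closed-form parameters with which the LatentGamma operator follows a Horn program over a finite time window. That paper leaves open whether gradient descent reaches these parameters, or any useful ones.

The obstacle is credit assignment. A correct rule can be penalized because its conclusion triggers a wrong rule later. It can also be penalized because a wrong rule supplied its premises earlier. The final labels do not say which step was at fault. In a recursive program, even the order of the steps changes from one example to the next.

**The learnability question.** *Is there a differentiable forward-chaining operator of polynomial size on which gradient descent, with a loss on the final state alone, learns every Horn program of bounded body size under every distribution?* We show that there is. All layers are trained together, and no label is fed into the forward pass.

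The proof has two steps. At the output, credit assignment is easy: if the prediction is often wrong, then appending one small layer lowers the loss. But the network has no spare layer at its end. We show that, near a stationary point, the gain from inserting a layer cannot grow appreciably with the depth at which it is inserted. Weight decay makes this gain small at some depth, so it is small at the output too.

**Contributions.**

- (C1) We define a residual rule operator whose layers are monotone and non-expansive (Sections 4 and 5).
- (C2) *Main result:* with full closure labels, class weighting and weight decay, every approximate stationary point in a prescribed sublevel set is accurate (Theorem 6.1). Gradient descent finds one in polynomially many steps (Theorem 6.2).
- (C3) We give a polynomial sample bound and, for the damped loss, a guarantee under minibatching and corruption (Section 7).
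- (C4) We record why the exponent must grow with $k$ for statistical query methods, and why they need more than one labelled atom (Section 8).

## 2 RELATED WORK

**Differentiable rule induction.** TensorLog (Cohen, 2016), neural theorem provers (Rocktäschel and Riedel, 2017) and $\partial$ILP (Evans and Grefenstette, 2018) train relaxations of logical inference by gradient methods. They come without global convergence guarantees. Our setting and question follow Mejri (2026), but we use no theorem from that paper.

**Symbolic learning and emulation.** Our target class is easy to learn symbolically. In the manner of Valiant (1984), one keeps every candidate rule that all observed closures satisfy. Specially built networks can emulate such algorithms from a prescribed initialization (Abbe et al., 2021). Our concern is the loss landscape of forward chaining itself.

**Learning deep compositions.** Malach and Shalev-Shwartz (2019) learn tree circuits layer by layer under distributional assumptions. Wies et al. (2023) supply intermediate results as inputs during training. The closest result is due to Daniely (2026), who shows that *layerwise* SGD on residual networks learns deep hierarchies of labels. His networks are more generic than ours, and his labels may depend on earlier ones in ways other than Horn rules. We train all layers jointly, allow cyclic dependencies, and control every stationary point in a sublevel set.

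**Landscapes of residual networks.** Shamir (2018) compares local minima with linear predictors. Bartlett et al. (2018) and Lu et al. (2020) prove global optimality in function space and in a mean-field limit. Reasoning about one appended layer is familiar from boosting (Huang et al., 2018) and from multicalibration of loss minimizers (Błasiok et al., 2024). A qualitatively benign landscape can coexist with computational hardness (Furman et al., 2026), so we need quantitative bounds.

**Optimal control.** Constancy of the Hamiltonian along extremals is classical (Pontryagin et al., 1962). The control viewpoint has been applied to residual networks by Li et al. (2018), Owhadi (2023), and Jacot and Kaiser (2024). Lemma 6.5 is a quantitative discrete version at approximate stationary points. The link between monotonicity and non-expansiveness is that of Crandall and Tartar (1980). Our gates resemble those of graph eikonal equations (Calder and Ettehad, 2022).

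**Summary.** To our knowledge, this is the first polynomial-time, distribution-free guarantee for end-to-end training of differentiable forward chaining on recursive programs of unrestricted derivation depth.

## 3 PRELIMINARIES

Let $\mathcal A$ be a set of $M\ge2$ atoms.

**Definition 3.1 (Programs).** A *rule* $B\Rightarrow h$ has a nonempty body $B\subseteq\mathcal A$ and a head $h\notin B$. A *program* $P$ is a set of rules. Put
$$T_P(S)=S\cup\{h:(B\Rightarrow h)\in P,\ B\subseteq S\}.$$
The *closure* of $F\subseteq\mathcal A$ is $T_P^\infty(F)=\bigcup_tT_P^t(F)$. The program has *depth at most $D$* if $T_P^D=T_P^\infty$. We fix an integer $1\le D\le M$. The choice $D=M$ covers every program.

**Definition 3.2 (Closure supervision).** The learner knows a *dictionary* of $N-1$ rules containing $P$. An example is a pair $(F,Y)$, where $F$ has an arbitrary distribution and $Y=T_P^\infty(F)$.

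The dictionary of all rules with body size at most $k$ has $N\le M^{k+1}$.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^N$, $x^+$ for the coordinatewise positive part, and $\sigma$ for the logistic sigmoid. For $w=(w_1,\dots,w_L)\in(\mathbb R^N)^L$, put $\|w\|^2=\sum_l|w_l|^2$. States carry the norm $\|\cdot\|_\infty$. Derivatives of maps between states are written with primes and carry the induced norms.

## 4 THE DEEPGAMMA OPERATOR

**Stage 1: body matching.** Put $\gamma=1/(8D)$. Let $\kappa:\mathbb R\to[0,1]$ be a nondecreasing $C^2$ function such that
$$\kappa(u)=0\ \ (u\le\gamma),\qquad \kappa(u)=1\ \ (u\ge2\gamma),\qquad \kappa'\le2/\gamma,\qquad |\kappa''|\le6/\gamma^2 .$$
A rescaling of $6t^5-15t^4+10t^3$ on $[0,1]$ will do. The gate of a candidate $r=(B\Rightarrow h)$ is
$$\varphi_r(s)=\prod_{b\in B}\kappa(s_b-s_h).$$
So a rule acts only while all of its premises are more active than its conclusion.

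**Stage 2: firing and decay.** Index the candidates by $1,\dots,N-1$, and let $e_h$ be the coordinate vector of $h$. Define
$$f_r(s)=\varphi_r(s)\,e_h,\qquad f_0(s)_a=-s_a\mathbf 1[a\notin F].$$
For $c\in\mathbb R^N$, write $f_c=\sum_jc_jf_j$.

**Stage 3: residual update.** The parameters are $w=(w_1,\dots,w_L)\ge0$, and
$$s^0=\mathbf 1_F,\qquad s^l=s^{l-1}+f_{w_l}(s^{l-1}).\tag{1}$$
The predicted closure is $\{a:s^L_a>1/2\}$. We use the stricter error measure
$$\operatorname{err}(w)=\mathbb P\bigl(\|s^L-\mathbf 1_Y\|_\infty>1/4\bigr).$$

**Stage 4: loss.** For $\beta\ge1$, take logits $z_a=\beta(s_a-1)$ and give negative labels the weight $e^\beta$:
$$\ell(s,Y)=\sum_{a\in Y}\log(1+e^{-z_a})+e^{\beta}\sum_{a\notin Y}\log(1+e^{z_a}).\tag{2}$$
We also allow the damped loss $\ell_\Lambda=\Lambda\log(1+\ell/\Lambda)$. The value $\Lambda=\infty$ stands for $\ell$ itself.

**Stage 5: objective.** Put
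$$\mathcal L(w)=\mathbb E\,\ell_\Lambda(s^L,Y),\qquad J(w)=\mathcal L(w)+\tfrac\nu2\|w\|^2 .$$
Stationarity on the nonnegative orthant is measured by the coordinatewise minimum
$$\rho(w)=\min\{\nu w,\nabla J(w)\}.$$
This vanishes exactly at the first-order stationary points.

## 5 STRUCTURAL PROPERTIES

Put $A=2000M^4N$ and $\mathcal W=\{w\ge0:\|w\|\le1/A\}$. The proofs for this section are in Appendix A.

**Lemma 5.1 (Non-expansive layers).** *For $s\in[0,1]^M$ and $c\in\mathbb R^N$,*
$$\|f_c(s)\|_\infty,\ \|f_c'(s)\|,\ \|f_c''(s)\|\ \le\ A|c|.\tag{3}$$
*If $c\ge0$ and $|c|\le1/A$, then $I+f_c'(s)$ has nonnegative entries and row sums at most one. In particular, for $w\in\mathcal W$, all states in (1) lie in $[0,1]^M$ and equal $1$ on $F$.*

**Lemma 5.2 (Self-bounding loss).** *For all $s$, $u$ and $Y$,*
$$\|\nabla\ell_\Lambda\|_1\le\beta\min\{\ell_\Lambda,\Lambda\},\qquad |\nabla^2\ell_\Lambda[u,u]|\le2\beta^2\ell_\Lambda\|u\|_\infty^2 .$$

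**Lemma 5.3 (No exploding derivatives).** *Let $w\in\mathcal W$ and $\|v\|=1$. For every pair $(F,Y)$, the derivatives in the parameter direction $v$ satisfy*
$$\|\partial_vs^L\|_\infty\le A\sqrt L,\qquad |\partial_v\ell_\Lambda|\le\beta A\sqrt L\min\{\ell_\Lambda,\Lambda\},\qquad |\partial_v^2\ell_\Lambda|\le5\beta^2A^2L^{3/2}\ell_\Lambda .$$

**Proposition 5.4 (Oracle parameters).** *Let $P$ have depth at most $D$ and lie in the dictionary, and let $L\ge4A^2ND^2$. In every layer, give weight $2D/L$ to the rules of $P$ and weight zero to everything else. Then $w\in\mathcal W$, $\|w\|^2\le4ND^2/L$, and $\|s^L-\mathbf 1_Y\|_\infty\le1/4$ for every $F$.*

## 6 MAIN RESULT: LEARNABILITY THEOREM

### 6.1 Statement

Fix $\varepsilon\in(0,1)$ and a level $J_0\ge1$. Set
$$\tau=\frac{\varepsilon}{16N},\qquad \beta=8D\log\frac{32M^2}{\tau},\qquad K=\Bigl\lceil\frac{\beta J_0A^3}{\tau}\Bigr\rceil,$$
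and choose
$$\nu=K^7,\qquad L\ge K^{10},\qquad \eta=L^{-2},\qquad \frac{64\beta M}{\varepsilon}\le\Lambda\le\infty.\tag{$\star$}$$
None of these choices depends on the program or the distribution.

**Theorem 6.1 (Stationary points are accurate).** *Assume $(\star)$. Let $P$ be any program of depth at most $D$ in the dictionary, and let $F$ have any distribution. For every $w\ge0$ with $J(w)\le J_0$,*
$$\|\rho(w)\|\le1\quad\Longrightarrow\quad\operatorname{err}(w)\le\varepsilon .$$

**Theorem 6.2 (Convergence).** *Under the same assumptions, start from any $w\ge0$ with $J(w)\le J_0$ and iterate*
$$w\leftarrow\bigl(w-\eta(\nabla J(w)+\xi)\bigr)^+,\tag{4}$$
*where the errors $\xi$ are arbitrary with $\|\xi\|\le1/4$. Stop at the first point from which the step has length at most $3\eta/4$. This happens after at most $5J_0L^2$ steps. The returned point lies in $\mathcal W$ and has $\operatorname{err}(w)\le\varepsilon$.*

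**Remark 6.3 (Admissible starting points).** We have $J(0)\le2\beta M$. So with $J_0=2\beta M$ and $L=K^{10}$, the start $w=0$ is admissible and the number of steps is polynomial in $M$, $N$ and $1/\varepsilon$.

For $\Lambda=64\beta M/\varepsilon$ much more is allowed. On the cube $\ell\le Me^\beta$, so $\ell_\Lambda\le2\beta\Lambda$. Hence the polynomial level $J_0=3\beta\Lambda$ admits every $w\ge0$ with $\nu\|w\|^2\le2$. By Proposition 5.4, this includes a faithful implementation of *any wrong program* of depth at most $D$ in the dictionary.

**Remark 6.4 (The class weight).** The weight $e^\beta$ equals $(MN/\varepsilon)^{O(D)}$. Only $\beta$ enters the running time, because the derivatives of the loss are bounded in terms of its value.

### 6.2 Key lemmas

Fix $w\in\mathcal W$. Backpropagation computes
$$p^L=-\nabla\ell_\Lambda(s^L,Y),\qquad p^{l-1}=\bigl(I+f'_{w_l}(s^{l-1})\bigr)^{\!\top}p^l .$$
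By Lemma 5.1, $\|p^l\|_1\le\|p^L\|_1$ for every $l$. Define $\hat g_l,g_l\in\mathbb R^N$ by
$$\hat g_{l,j}=\mathbb E\langle p^l,f_j(s^{l-1})\rangle,\qquad g_{l,j}=\mathbb E\langle p^l,f_j(s^l)\rangle .$$
Then $\hat g_l=-\nabla_{w_l}\mathcal L$, and therefore
$$\rho_l=\nu w_l-\hat g_l^+ .\tag{5}$$
The vector $g_l$ is the first-order gain from inserting a new layer after layer $l$. In particular, $g_L$ is the gain from appending one.

**Lemma 6.5 (Conservation across layers).** *Let $w\in\mathcal W$, $C\ge A^3\,\mathbb E\|p^L\|_1$ and $1\le m\le L$. Then*
$$|g_L^+|\le\frac{\|\rho\|+(\nu+C)\|w\|}{\sqrt m}+\frac{2C\sqrt m}{\nu}\bigl(\|\rho\|+C\|w\|\bigr)+C\|w\|^2 .$$

*Proof.* By (3), $\|s^l-s^{l-1}\|_\infty\le A|w_l|$. Testing against a unit vector and using (3) again gives $|g_l-\hat g_l|\le C|w_l|$. With (5), this yields
$$|\nu w_l-g_l^+|\le d_l:=|\rho_l|+C|w_l|.\tag{6}$$

Fix $l$ and abbreviate $s=s^{l-1}$. Consider the bilinear form
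$$\Omega(c,\tilde c)=\mathbb E\bigl\langle p^l,\ f_c'(s)f_{\tilde c}(s)-f_{\tilde c}'(s)f_c(s)\bigr\rangle .$$
It is antisymmetric, and $|\Omega(c,\tilde c)|\le2C|c||\tilde c|$. For a unit vector $c$, the recursion for $p^{l-1}$ gives
$$\langle c,g_l-g_{l-1}\rangle=\mathbb E\bigl\langle p^l,\ f_c(s+f_{w_l}(s))-f_c(s)-f'_{w_l}(s)f_c(s)\bigr\rangle .$$
Expand $f_c$ to first order at $s$. The remainder has norm at most $\frac12A^3|w_l|^2$, so
$$\langle c,g_l-g_{l-1}\rangle\le\Omega(c,w_l)+C|w_l|^2 .\tag{7}$$

Suppose that $g_l^+\ne0$, and take $c=g_l^+/|g_l^+|$. Then $\langle c,g_l\rangle=|g_l^+|$. Since $c\ge0$, we also have $\langle c,g_{l-1}\rangle\le|g_{l-1}^+|$. By antisymmetry, $\Omega(c,g_l^+)=0$, so $\Omega(c,w_l)=\Omega(c,w_l-g_l^+/\nu)$. Now (6) and (7) give
$$|g_l^+|-|g_{l-1}^+|\le\frac{2C}{\nu}d_l+C|w_l|^2 .\tag{8}$$
This also holds, trivially, when $g_l^+=0$.

Sum over the last $m$ layers. Cauchy–Schwarz and (6) give
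$$\sum d_l\le\sqrt m\,(\|\rho\|+C\|w\|),\qquad \sum|g_l^+|\le\sqrt m\,\bigl(\|\rho\|+(\nu+C)\|w\|\bigr).$$
So at one of these layers, $|g_l^+|$ is at most the first term of the claimed bound. Adding (8) over all later layers gives the other two terms. ∎

This lemma uses nothing about Horn rules. It holds for any residual network that is linear in each layer's weights, satisfies (3), and has non-expansive layers. The next lemma supplies the logic.

**Lemma 6.6 (Errors are visible at the output).** *Under the assumptions of Theorem 6.1, if $w\in\mathcal W$ and $g_{L,j}\le\tau$ for all $j$, then $\operatorname{err}(w)\le\varepsilon$.*

*Proof.* Write $s=s^L$ and $\omega=(1+\ell/\Lambda)^{-1}\in(0,1]$. We have $p^L_a=\beta\omega\pi_a$ for $a\in Y$ and $p^L_a=-\beta\omega\pi_a$ for $a\notin Y$. Here $\pi_a=\sigma(-z_a)$ in the first case and $\pi_a=e^\beta\sigma(z_a)$ in the second. Since $z_a\le0$,
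$$\tfrac12\le\pi_a\le1\quad(a\in Y),\qquad \tfrac12e^{\beta s_a}\le\pi_a\le e^{\beta s_a}\quad(a\notin Y).\tag{9}$$
Put $Q=\sum_{a\notin Y}\pi_as_a$ and $Q_0=16M/\varepsilon$.

*Step 1: decay controls the false atoms.* We have
$$g_{L,0}/\beta=\mathbb E\Bigl[\omega\Bigl(Q-\sum_{a\in Y\setminus F}\pi_as_a\Bigr)\Bigr]\le1 .$$
Hence
$$\mathbb E[\omega Q]\le2M .\tag{10}$$

In (2), a true atom contributes at most $2\beta$. A false atom contributes at most $e^{\beta s_a}\le1+2\beta\pi_as_a$, by the inequality $e^x\le1+xe^x$. Thus $\ell\le2\beta(M+Q)$. As $\Lambda\ge4\beta Q_0$, we get $\ell/\Lambda\le\max\{1,Q/Q_0\}$. Consequently,
$$\omega\ge\tfrac12\ \text{ if }Q\le Q_0,\qquad \omega Q\ge\tfrac12Q_0\ \text{ if }Q>Q_0 .$$
By (10), $\mathbb P(Q>Q_0)\le4M/Q_0=\varepsilon/4$.

A false atom with $s_a>1/4$ would give $Q>e^{\beta/4}/8>Q_0$. So on the event $Q\le Q_0$, all false atoms have $s_a\le1/4$.

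*Step 2: correct rules do almost no harm.* Let $r=(B\Rightarrow h)\in P$. Then
$$g_{L,r}/\beta=\mathbb E[\omega\pi_h\varphi_r\mathbf 1_{h\in Y}]-\mathbb E[\omega\pi_h\varphi_r\mathbf 1_{h\notin Y}].$$
Suppose that $h\notin Y$ and $\varphi_r>0$. Since $Y$ is closed under $P$, some $b\in B$ lies outside $Y$. The gate forces $s_b\ge s_h+\gamma\ge\gamma$. By (9),
$$\pi_h\le2e^{-\beta\gamma}\pi_b\le\frac2\gamma e^{-\beta\gamma}Q .$$
By (10) and the choice of $\beta$, the second expectation is therefore at most $32DMe^{-\beta\gamma}\le\tau$. So the first is at most $2\tau$. Since $\omega\pi_h\ge1/4$ when $Q\le Q_0$ and $h\in Y$,
$$\mathbb P\bigl(Q\le Q_0,\ h\in Y,\ \varphi_r=1\bigr)\le8\tau=\frac{\varepsilon}{2N}.$$

*Step 3: induction on derivations.* Take a union bound over the rules of $P$. With probability at least $1-3\varepsilon/4$, we have $Q\le Q_0$, and every rule of $P$ with head in $Y$ has $\varphi_r<1$. For each such rule,
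$$s_h>\min_{b\in B}s_b-2\gamma .$$
Facts have value $1$. By induction on $t$, every atom of $T_P^t(F)$ has value at least $1-2\gamma t$. Taking $t=D$ gives $s_a\ge3/4$ on $Y$. Together with Step 1, this proves the lemma. ∎

### 6.3 Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.* The loss is nonnegative, so $\|w\|^2\le2J_0/\nu\le K^{-6}$. In particular, $w\in\mathcal W$. By Lemma 5.2,
$$A^3\,\mathbb E\|p^L\|_1\le A^3\beta J_0\le K .$$
Apply Lemma 6.5 with $C=K$ and $m=K^{10}$:
$$|g_L^+|\le\frac{1+(K^7+K)K^{-3}}{K^5}+\frac2K(1+K^{-2})+K^{-5}\le\frac8K\le\tau .$$
Lemma 6.6 completes the proof. ∎

*Proof of Theorem 6.2.* Suppose that $J(w)\le J_0$. Let $w'$ be the result of (4), and put
$$G=(w-w')/\eta=\min\{w/\eta,\ \nabla J(w)+\xi\}.$$
Since $0\le\nu w\le w/\eta$, a coordinatewise check gives
$$\langle\nabla J(w)+\xi,G\rangle\ge\|G\|^2,\qquad \|\rho(w)\|\le\|G\|+\tfrac14 .\tag{11}$$
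If $\|G\|\le3/4$, the algorithm stops at $w$, and Theorem 6.1 applies.

Assume instead that $\|G\|>3/4$. Lemma 5.3 gives $\|\nabla\mathcal L(w)\|\le K\sqrt L\le L$. Also $\nu\|w\|\le K^4\le L$. Hence $\|w'-w\|\le3\eta L=3/L$, and the segment from $w$ to $w'$ lies in $\mathcal W$.

On this segment, Lemma 5.3 and Grönwall's inequality give $\mathcal L\le J_0e^{3K/\sqrt L}\le2J_0$. The Hessian of $J$ there has norm at most
$$10K^2L^{3/2}+K^7\le\frac1{2\eta}.$$
By Taylor's theorem and (11),
$$J(w')\le J(w)-\eta\Bigl(\tfrac34\|G\|^2-\tfrac14\|G\|\Bigr)\le J(w)-\frac\eta5 .$$
So the iterates remain in the sublevel set. Since $J\ge0$, at most $5J_0/\eta$ such steps can occur. ∎

**Computational complexity.** One gradient evaluation costs $O(LNM)$ arithmetic operations and elementary function evaluations per example. The operator has $LN$ parameters.

## 7 SAMPLE COMPLEXITY AND ROBUSTNESS

Throughout this section we assume $(\star)$, with $L=K^{10}$, and let $\delta\in(0,1)$.

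**Corollary 7.1 (Learning from a sample).** *Take $J_0=2\beta M$, and draw*
$$n\ge\frac{NL\log(21\sqrt L)+\log(1/\delta)}{2\varepsilon^2}$$
*independent examples. Run (4) on the empirical objective, starting from $w=0$. With probability at least $1-\delta$, the returned network predicts the entire closure of a fresh fact set with probability at least $1-2\varepsilon$.*

*Proof.* Theorem 6.2, applied to the empirical distribution, returns $w\in\mathcal W$ with empirical error at most $\varepsilon$.

Take a net of $\mathcal W$ with radius $1/(10A\sqrt L)$ and at most $(21\sqrt L)^{NL}$ points. For a net point $\tilde w$, let $E(\tilde w)$ be the event $\|s^L(\tilde w)-\mathbf 1_Y\|_\infty>3/8$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, each of these events has probability at most its empirical frequency plus $\varepsilon$.

Let $\tilde w$ be the net point nearest to $w$. By Lemma 5.3, the two outputs differ by at most $1/10$. So a wrong prediction at $w$ implies $E(\tilde w)$, which in turn implies $\|s^L(w)-\mathbf 1_Y\|_\infty>1/4$. The empirical frequency of the last event is at most $\varepsilon$. ∎

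**Corollary 7.2 (Minibatches and corruption).** *Take $\Lambda=64\beta M/\varepsilon$, and put $H=\beta\Lambda A\sqrt L$. Start from any $w\ge0$ with $J(w)\le J_0$. Estimate each gradient from at least $64H^2(5J_0L^2+1)/\delta$ fresh examples. An adversary may replace a fraction $1/(16H)$ of each batch by arbitrary pairs $(F,Y)$. Then the conclusion of Theorem 6.2 holds with probability at least $1-\delta$.*

*Proof.* By Lemma 5.3, the gradient of any single pair has norm at most $H$ on $\mathcal W$. The corruption therefore moves a batch average by at most $1/8$. By Chebyshev's inequality, the sampling error exceeds $1/8$ with probability at most $\delta/(5J_0L^2+1)$ at each step. A union bound gives $\|\xi\|\le1/4$ throughout. ∎

The result also covers computations that are not monotone.

**Corollary 7.3 (Circuits with labelled gates).** *Consider a Boolean circuit with $S$ inputs and gates in total, fan-in between $1$ and $k$, and arbitrary depth. Its wiring and gate functions are unknown. From examples labelled with all gate values, and under any input distribution, (4) learns the circuit to error $\varepsilon$ with confidence $1-\delta$, in time $\mathrm{poly}(S^k,1/\varepsilon,\log(1/\delta))$.*

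*Proof.* Use two atoms for each input and each gate, one for each truth value. Write one rule for each row of each gate's truth table. The closure of the true input literals is the set of all true literals. Apply Corollary 7.1 with $M=D=2S$ and accuracy $\varepsilon/2$. ∎

## 8 LOWER BOUNDS

We use two published results.

- An $m\times m$ sign matrix with orthogonal rows has sign-rank at least $\sqrt m$ (Forster, 2002).
- If a class contains $m$ pairwise uncorrelated $\pm1$ functions, a statistical query learner with tolerance $m^{-1/3}$ needs $\Omega(m^{1/3})$ queries to reach error $1/4$ (Blum et al., 1994).

**Proposition 8.1.**

*(a) For programs with body size at most two and at most $M$ rules, any fixed feature map that makes one designated output atom linearly separable for all programs has dimension $2^{\Omega(M)}$.*

*(b) For the same programs, a distribution-free statistical query learner that sees only this atom's label needs $2^{\Omega(M)}$ queries or tolerance $2^{-\Omega(M)}$.*

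*(c) For fixed $k$ and large $M$, such a learner for body size $k$ needs $M^{\Omega(k)}$ queries or tolerance $M^{-\Omega(k)}$, even with full closure labels.*

*Proof.* Encode a uniform $x\in\{0,1\}^n$ by facts, using two atoms per bit. Unused atoms may be added freely.

For (a) and (b), add atoms $q_{i,0},q_{i,1}$ for $0\le i\le n$, and make $q_{0,0}$ a fact. Given $I\subseteq\{1,\dots,n\}$, at most four rules per index make $q_{i,v}$ derivable exactly when $\bigoplus_{j\in I,\,j\le i}x_j=v$. On $4n+2$ atoms, the label of $q_{n,1}$ thus ranges over all $2^n$ parities, which are orthogonal.

For (c), add a single atom $h$. For $|I|=k$, write one rule with head $h$ for each odd assignment to the bits in $I$. The closure reveals only $x$ and its parity on $I$. This gives $\binom nk$ orthogonal functions on $2n+1$ atoms. ∎

By (a), the success of DeepGamma cannot be attributed to linear separation by a polynomial number of fixed features. With finite $\Lambda$, procedure (4) needs only bounded expectations to inverse-polynomial accuracy, so it is a statistical query algorithm. Among such algorithms, its cost $M^{O(k)}$ is optimal up to the constant in the exponent, by (c). By (b), its supervision cannot be reduced to a single atom.

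## 9 LIMITATIONS AND CONCLUSION

**What is not proved.** Our theorems concern DeepGamma, and they do not show that LatentGamma itself is trainable. The layers are untied, the candidate bodies are fixed, and the output is a network rather than a list of rules. Stationary points above the level $J_0$ are not controlled. The exponents are far too large to guide practice, and we report no experiments.

**The role of the loss.** Step 2 of Lemma 6.6 needs the penalty on a false atom to grow steeply with its activation. This is what the class weight provides. We do not know whether unweighted cross-entropy or squared error admits a comparable polynomial guarantee.

**Conclusion.** Given full closure labels, a deep rule operator with weight decay and a class-weighted loss learns every Horn program of bounded body size by end-to-end gradient descent in polynomial time. Layerwise training, derivation traces and distributional assumptions are all unnecessary. The conservation law reduces accuracy at stationary points to the question of whether one more layer would help. For Horn programs, one more layer helps whenever the error exceeds $\varepsilon$.

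## SUPPLEMENTARY MATERIAL

## A PROOFS OF THE STRUCTURAL RESULTS

### A.1 Proof of Lemma 5.1

We have $\kappa'\le16M$ and $|\kappa''|\le384M^2$. A gate has at most $M$ factors, each depending on a difference of two coordinates. Hence
$$|\varphi_r|\le1,\qquad \|\varphi_r'\|\le32M^2,\qquad \|\varphi_r''\|\le4(256M^4+384M^3)\le2000M^4 .$$
The decay field is linear and obeys the same bounds on the cube. Summing over $j$ proves (3).

For $c\ge0$, the off-diagonal entries of $f_c'$ are nonnegative. Gates are unchanged when a constant is added to all coordinates, so row $a$ of $f_c'$ sums to $-c_0\mathbf 1[a\notin F]\le0$. If $|c|\le1/A$, then (3) shows that the diagonal entries of $I+f_c'$ are nonnegative.

The layer is therefore monotone on the cube. It maps $0$ to $0$ and maps $\mathbf 1$ to a point below $\mathbf 1$, so it preserves the cube. If $a\in F$ and $s_a=1$, then every field vanishes in coordinate $a$. ∎

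### A.2 Proof of Lemma 5.2

The inequalities $\sigma'(x)\le\sigma(x)\le\log(1+e^x)$, applied to each term of (2), give
$$\|\nabla\ell\|_1\le\beta\ell,\qquad |\nabla^2\ell[u,u]|\le\beta^2\ell\|u\|_\infty^2 .$$
With $\omega=(1+\ell/\Lambda)^{-1}$, we have
$$\nabla\ell_\Lambda=\omega\nabla\ell,\qquad \nabla^2\ell_\Lambda=\omega\nabla^2\ell-\frac{\omega^2}{\Lambda}\nabla\ell\,\nabla\ell^{\top}.$$
Both claims now follow from $\omega\ell\le\min\{\ell_\Lambda,\Lambda\}$. That bound holds because $x/(1+x)\le\min\{\log(1+x),1\}$ for $x\ge0$. ∎

### A.3 Proof of Lemma 5.3

Write dots for derivatives in the direction $v$, and evaluate all fields at $s^{l-1}$. Then $\dot s^0=\ddot s^0=0$, and
$$\dot s^l=(I+f'_{w_l})\dot s^{l-1}+f_{v_l},$$
$$\ddot s^l=(I+f'_{w_l})\ddot s^{l-1}+f''_{w_l}[\dot s^{l-1},\dot s^{l-1}]+2f'_{v_l}\dot s^{l-1}.$$
By Lemma 5.1, $\|I+f'_{w_l}\|\le1$. Moreover, $\sum_l|v_l|\le\sqrt L$ and $\sum_l|w_l|\le\sqrt L/A$. Summing the recursions gives
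$$\|\dot s^l\|_\infty\le A\sqrt L,\qquad \|\ddot s^L\|_\infty\le A^2L^{3/2}+2A^2L\le3A^2L^{3/2}.$$
The chain rule and Lemma 5.2 give the bounds on the loss. ∎

### A.4 Proof of Proposition 5.4

The norm bound is immediate, and it implies $w\in\mathcal W$. There is no decay, so the states are nondecreasing. Atoms outside $Y$ stay at zero, because every rule of $P$ with such a head has a premise outside $Y$.

Split the layers into $D$ consecutive blocks, each with at least $L/(2D)$ layers. Suppose that, after $t$ blocks, all atoms of $T_P^t(F)$ have value at least $1-2\gamma t$. Consider a rule of $P$ with body in $T_P^t(F)$ and head $h$. While $s_h\le1-2\gamma(t+1)$, its gate equals one, so $s_h$ rises by at least $2D/L$ per layer. Over a whole block it would rise by at least one. Hence $s_h\ge1-2\gamma(t+1)$ after the next block. Taking $t=D$ completes the proof. ∎
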